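# A multi-inertial forward-backward-forward method for optimal tracking of strongly monotone inclusions with one resolvent per sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequences of strongly monotone inclusions with known Lipschitz and monotonicity constants. The operators may change arbitrarily, only the path of solutions is constrained, and one resolvent can be evaluated per problem. For deterministic methods in an infinite-dimensional Hilbert space, we determine the best worst-case long-run mean square residual exactly, as an explicit function of the power spectrum of the path. A single forward-backward-forward method with self-adaptive multi-inertial coefficients achieves this bound for all bounded paths, without knowing the spectrum. For band-limited paths, the optimal error is exponentially small in the sampling rate. With constant coefficients, we obtain tracking of every fixed order with optimal dependence on the condition number. We also find the exact number of inertial terms that this constant-coefficient method needs to follow uniform motion.

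*2020 Mathematics Subject Classification.* 47H05, 47J25, 65K15, 90C60, 60G25.

*Key words and phrases.* Forward-backward-forward algorithm, multi-inertial extrapolation, time-varying inclusion, minimax optimality, Szegő's theorem.

## 1. Introduction

In what follows, $\mathcal H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. An operator $\mathcal A:\mathcal H\to2^{\mathcal H}$ is *$m$-strongly monotone* if $\langle a-a',x-x'\rangle\ge m\|x-x'\|^2$ whenever $a\in\mathcal Ax$ and $a'\in\mathcal Ax'$. It is *monotone* if this holds with $m=0$. The resolvent of a maximal monotone operator $\mathcal G$ is $\mathcal J^{\mathcal G}_\lambda=(I+\lambda\mathcal G)^{-1}$; see [4].

Fix $m,L>0$. At each time $k\ge1$ we face the variational inclusion problem
$$0\in(\mathcal F_k+\mathcal G_k)z_k. \tag{1.1}$$
The sequence of problems is *admissible* if each $\mathcal F_k:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz, each $\mathcal G_k$ is maximal monotone, and each $\mathcal F_k+\mathcal G_k$ is $m$-strongly monotone. The solutions then exist and are unique, and we call $z=(z_k)$ the *path*. We put
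$$q=\frac{L}{m+\sqrt{m^2+L^2}},\qquad \kappa=\frac1{1-q}. \tag{1.2}$$
Thus $2mq=L(1-q^2)$ and $L/m\le\kappa\le1+L/m$.

For a fixed problem, a standard solver is Tseng's forward-backward-forward (FBF) method [20]. Inertial extrapolation, due to Polyak [17] and brought to monotone operators in [1], was extended to several past iterates in [5, 6, 14]. Inkrong and Cholamjiak [12] follow a relaxed FBF step $u_k\mapsto y_k$ by
$$u_{k+1}=y_k+\sum_{s=1}^b\theta_{s,k}(y_{k-s+1}-y_{k-s}). \tag{1.3}$$
They prove weak convergence for summable coefficients, and they observe numerical gains that level off at $b=3$. Their work leaves open what (1.3) provably gains, how its coefficients should be chosen, and how many terms are needed. Since (1.3) is a linear predictor, we study these questions when the solution moves.

Time-varying problems have a large literature [19]. Upper bounds in terms of the first differences of the path are given in [11, 15], and [15] has lower bounds for smooth minimization. Kamijima, Marumo and Takeda [13] obtain error $O(h^p)$ at sampling period $h$ for smooth minimization by extrapolating consecutive iterates. Such an extrapolation amplifies errors by up to $2^p-1$, which the correction steps must offset. Internal model methods achieve vanishing error for minimization problems when a finite-dimensional model of the motion is known [3, 21]. To our knowledge, the exact optimal accuracy for general motion has not been determined.

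We compare (1.3) with all *online methods*, by which we mean deterministic procedures that act as follows at time $k$.

- The method first announces a forecast $\xi_k$ of $z_k$.
- It evaluates $\mathcal F_k$ finitely many times and one resolvent $\mathcal J^{\mathcal G_k}_{\lambda_k}(\eta_k)$, in any order.
- It returns an output $x_k$.

Every choice, including that of $\lambda_k>0$ and $\eta_k$, may depend on $m$, $L$ and all earlier answers. Memory and other computations are unrestricted.

Sequences $x=(x_k)_{k\ge1}$ are extended by zero to $k\le0$, and
$$\|x\|_N^2=\frac1N\sum_{k=1}^N\|x_k\|^2,\qquad \|x\|_{\rm av}=\limsup_{N\to\infty}\|x\|_N.$$
Let $\sigma$ be normalized Lebesgue measure on $\mathbb T=\mathbb R/2\pi\mathbb Z$. Put $X_N(\omega)=\sum_{k=1}^Nx_ke^{ik\omega}$, in the complexification of $\mathcal H$. The *spectra* of $x$ are the weak* limit points of the measures $N^{-1}\|X_N\|^2\sigma$. They are even measures, and they form a set $\operatorname{Spec}(x)$, which is nonempty if $\|x\|_{\rm av}<\infty$.

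Let $\varrho$ be a finite nonnegative even measure, and let $f$ be the density of its absolutely continuous part. If $f=0$, put $r(\varrho)=0$. Otherwise put $\varphi_\tau=\operatorname{arsinh}\big(\sqrt f/(2\tau)\big)$ and define
$$r(\varrho)=q\tau\exp\int\varphi_\tau\,d\sigma,\quad\text{where $\tau>0$ solves}\quad\int e^{-2\varphi_\tau}d\sigma=q^2\exp\Big(2\int\varphi_\tau\,d\sigma\Big). \tag{1.4}$$

Our results are as follows. All lower bounds for general online methods assume $\dim\mathcal H=\infty$.

1. For bounded paths with spectrum $\varrho$, the optimal worst-case root mean square residual is exactly $2m\,r(\varrho)$. One multi-inertial FBF method attains it for every $\varrho$ (Theorem 2.4).
2. For the forecast error, constant inertial coefficients come arbitrarily close to the optimum on every convex compact class of spectra, when the path is specified up to translation (Theorem 2.5).
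3. If the spectrum has bounded mass and occupies a fraction $\varepsilon$ of the frequencies, the optimal error has order $\varepsilon^{-1/2}q^{1/\varepsilon}$ for fixed $q$. If the $p$-th differences are bounded by $D$, it has order $q\kappa^pD$ for fixed $p$ (Theorems 3.1 and 3.2).
4. Our constant-coefficient method can follow all uniform motions with vanishing error if and only if $b>2q/(1-q)$ (Theorem 3.3).

Several tools come from elsewhere. Learning a predictor by online gradient descent follows [2, 22]. Least favorable spectra come from robust prediction [8], and the treatment of a relative error as a gain-bounded perturbation is familiar from quantized control [9]. The lower bounds use a resisting oracle in the sense of [16]. The quadratically spaced nodes in Theorem 3.2 are Güntürk's [10], who used them to obtain exponential accuracy in sigma-delta quantization.

We close the section with three lemmas. A real polynomial $S(\zeta)=\sum_jS_j\zeta^j$ acts on sequences by $(Sx)_k=\sum_jS_jx_{k-j}$. On $\mathbb T$ it is evaluated at $\zeta=e^{i\omega}$, and Parseval's identity gives $\|Sx\|_N\le\|S\|_\infty\|x\|_N$. For integrable $\psi\ge0$ we write $\operatorname{gm}(\psi)=\exp\int\log\psi\,d\sigma$.

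**Lemma 1.1** (Szegő's theorem; see [18, Chapter 2]). *Let $\varrho$ be a finite nonnegative even measure whose absolutely continuous part has density $f$. Then*
$$\inf\Big\{\int|S|^2d\varrho:\ S\text{ a real polynomial},\ S(0)=1\Big\}=\operatorname{gm}(f).$$
*The infimum is unchanged if we also require $S(1)=0$.*

The classical statement allows complex coefficients; real ones suffice by evenness and convexity. For the last assertion, multiply $S$ by $1-A_n$, where
$$A_n(\zeta)=(\zeta+\dots+\zeta^n)/n. \tag{1.5}$$
These polynomials are bounded by $1$ on $\mathbb T$, equal $1$ at $\omega=0$, and tend to $0$ elsewhere.

We call $x$ *stationary with spectrum $\varrho$* if $\langle x_j,x_k\rangle=\int\cos((j-k)\omega)\,d\varrho$ for all $j,k\ge1$, where $\varrho$ is even. In this case $x$ is bounded, $\operatorname{Spec}(x)=\{\varrho\}$ by Fejér's theorem, and $\|(Sx)_k\|^2=\int|S|^2d\varrho$ for $k>\deg S$. Lemma 1.1 gives
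$$\operatorname{dist}\big(x_k,\operatorname{span}\{x_1,\dots,x_{k-1}\}\big)^2\ge\operatorname{gm}(f). \tag{1.6}$$

**Lemma 1.2** ([7]). *Let $\mathcal P$ be a nonempty convex set and $\mathcal M$ a nonempty compact convex subset of a Hausdorff topological vector space. If $\mathcal E:\mathcal P\times\mathcal M\to\mathbb R$ is convex in its first variable, and continuous and affine in its second, then $\inf_{\mathcal P}\max_{\mathcal M}\mathcal E=\max_{\mathcal M}\inf_{\mathcal P}\mathcal E$.*

**Lemma 1.3.** *Let $\|x^1\|_{\rm av}$ and $\|x^2\|_{\rm av}$ be finite. Every sequence of integers $N\to\infty$ has a subsequence along which the $2\times2$ matrix measures $\big(N^{-1}\langle X_N^i,X_N^j\rangle\sigma\big)_{i,j}$ converge weak\* to a positive semidefinite measure $\Gamma$. Moreover, $\Gamma_{11}\in\operatorname{Spec}(x^1)$, and along this subsequence*
$$\Gamma_{22}(\mathbb T)=\lim\|x^2\|_N^2,\qquad\limsup\|P_1x^1+P_2x^2\|_N^2\le\int(P_1,P_2)\,d\Gamma\,(P_1,P_2)^*$$
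*for all real polynomials $P_1,P_2$.*

*Proof.* The measures are positive semidefinite with bounded total trace, so a subsequence converges. Truncating $x^1,x^2$ after time $N$ does not change the first $N$ terms of $P_1x^1+P_2x^2$. Apply Parseval's identity to the truncated sequences and pass to the limit. □

## 2. Algorithms and convergence analysis

Both algorithms use the step size $\lambda=1/(qL)$ and damp Tseng's correction by $q^2$. Unlike those in [12], their inertial coefficients may be negative and need not be summable in $k$.

**Algorithm 2.1** (constant coefficients). *Fix an integer $b\ge0$ and real numbers $\theta_1,\dots,\theta_b$. Let $u_1=0$ and $y_k=0$ for $k\le0$. For $k\ge1$, proceed as follows.*

**Step 1.** *Evaluate* $w_k=\mathcal J_\lambda^{\mathcal G_k}(u_k-\lambda\mathcal F_ku_k)$.

**Step 2.** *Put* $y_k=w_k+q^2\lambda(\mathcal F_ku_k-\mathcal F_kw_k)$.

**Step 3.** *Put* $u_{k+1}=y_k+\sum_{s=1}^b\theta_s(y_{k-s+1}-y_{k-s})$.

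Step 3 says that $u=\Pi y$, where
$$\Pi(\zeta)=\zeta+(1-\zeta)\sum_{s=1}^b\theta_s\zeta^s.$$
As $b$ and the coefficients vary, $\Pi$ runs through the set $\mathcal P$ of real polynomials with $\Pi(0)=0$ and $\Pi(1)=1$. Those of degree at most $b+1$ correspond to $b$ inertial terms.

**Algorithm 2.2** (self-adaptive coefficients). *Let $\beta=1/(1-q^2)$, $b_k=\lceil\log(k+1)\rceil$ and*
$$\Theta_k=\{\theta\in\ell^2:\ \|\theta\|\le b_k,\ \theta_s=0\text{ for }s>b_k\}.$$
*Let $u_1=0$, $\theta^1=0$ and $c_k=0$ for $k\le0$. For $k\ge1$, proceed as follows.*

**Step 1.** *Obtain $w_k$ and $y_k$ from $u_k$ as in Algorithm 2.1, and put* $c_k=(1-\beta)u_k+\beta y_k$.

**Step 2.** *If $k\ge2$, let $\theta^k$ be the projection onto $\Theta_{k-1}$ of* $\theta^{k-1}-(k-1)^{-1/2}\nabla\ell_{k-1}(\theta^{k-1})$, *where*
$$\ell_j(\theta)=\frac12\Big\|c_{j+1}-c_j-\sum_{s=1}^{b_j}\theta_s(c_{j-s+1}-c_{j-s})\Big\|^2.$$

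**Step 3.** *Put* $v_{k+1}=c_k+\sum_{s=1}^{b_k}\theta^k_s(c_{k-s+1}-c_{k-s})$. *Set $u_{k+1}=v_{k+1}$ if $\|v_{k+1}\|\le b_k$, and $u_{k+1}=0$ otherwise.*

Each algorithm uses one resolvent and two forward evaluations per sample. Each also produces the residual
$$a_k=\lambda^{-1}(u_k-w_k)-\mathcal F_ku_k+\mathcal F_kw_k\in(\mathcal F_k+\mathcal G_k)w_k.$$

We shall use the following identity. If $y=q^2u+(1-q^2)c$, then for every $z$,
$$\|y-z\|^2-q^2\|u-z\|^2=(1-q^2)\big(\|c-z\|^2-q^2\|c-u\|^2\big). \tag{2.1}$$

**Lemma 2.1.** *For an admissible sequence and either algorithm, the point $c_k=(1-\beta)u_k+\beta y_k$ satisfies*
$$\|c_k-z_k\|\le\frac{\|a_k\|}{2m}\le q\|c_k-u_k\|. \tag{2.2}$$
*Consequently, $\|y_k-z_k\|\le q\|u_k-z_k\|$.*

*Proof.* Drop the index and put $d=u-w$ and $e=\lambda(\mathcal Fu-\mathcal Fw)$, so that $q\|e\|\le\|d\|$. Since $2m\lambda=(1-q^2)/q^2$,
$$u-c=\frac{d-q^2e}{1-q^2},\qquad\frac a{2m}=\frac{q^2(d-e)}{1-q^2},\qquad c=w-\frac a{2m}.$$
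The second inequality in (2.2) follows from
$$\|d-q^2e\|^2-q^2\|d-e\|^2=(1-q^2)(\|d\|^2-q^2\|e\|^2)\ge0.$$
The first follows from strong monotonicity and
$$\Big\|w-\frac a{2m}-z\Big\|^2-\frac{\|a\|^2}{4m^2}=\|w-z\|^2-\frac1m\langle a,w-z\rangle. \tag{2.3}$$
The last assertion follows from (2.1). □

Thus $c_k$ is an observation of $z_k$ whose error is at most $q$ times the error made in predicting $c_k$. Combined with Szegő's theorem, this leads to an extremal problem.

**Lemma 2.2.** *The number $r(\varrho)$ is well defined, and*
$$r(\varrho)=\max\big\{q\operatorname{gm}(\psi):\ 0\le\psi\in L^2(\sigma),\ \|\psi-\sqrt f\|_2\le q\operatorname{gm}(\psi)\big\}. \tag{2.4}$$
*If $f\ne0$, then $\psi_*=\tau e^{\varphi_\tau}$ satisfies $\|\psi_*-\sqrt f\|_2=q\operatorname{gm}(\psi_*)=r(\varrho)$.*

*Proof.* If $f=0$, a feasible $\psi$ has $\operatorname{gm}(\psi)\le\|\psi\|_2\le q\operatorname{gm}(\psi)$, so $\psi=0$.

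Let $f\neq0$. The function
$$\tau\mapsto\exp\Big(-2\int\varphi_\tau\,d\sigma\Big)\int e^{-2\varphi_\tau}d\sigma$$
is continuous and strictly increasing. By monotone and dominated convergence, its limits at $0$ and $\infty$ are $0$ and $1$. Hence (1.4) determines $\tau$ uniquely.

Write $r=r(\varrho)$. We have $\psi_*-\sqrt f=\tau e^{-\varphi_\tau}$ and $\int e^{-2\varphi_\tau}d\sigma=r^2/\tau^2<1$. This proves the assertion about $\psi_*$, and also gives
$$\int\frac{\sqrt f}{\psi_*}\,d\sigma=1-\frac{r^2}{\tau^2},\qquad\|1/\psi_*\|_2=\frac r{\tau^2}.$$
Let $\psi$ be feasible and put $t=q\operatorname{gm}(\psi)$. By the Jensen and Cauchy–Schwarz inequalities,
$$\frac tr=\operatorname{gm}(\psi/\psi_*)\le\int\frac{\psi}{\psi_*}\,d\sigma\le1-\frac{r^2}{\tau^2}+\frac tr\cdot\frac{r^2}{\tau^2}.$$
Therefore $t\le r$. □

The next lemma shows that no online method can force the oracle to reveal more than an observation of the kind described by (2.2).

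**Lemma 2.3.** *Let $\dim\mathcal H=\infty$, and let $(\hat c_k)$ and $(\hat z_k)$ be sequences in a separable real Hilbert space $V$. Put*
$$V_0=\{0\},\qquad V_k=\operatorname{span}\{\hat c_1,\dots,\hat c_k\},\qquad V_\infty=\overline{\textstyle\bigcup_kV_k},\qquad\delta_k=\operatorname{dist}(\hat c_k,V_{k-1}).$$
*Suppose that $\|\hat c_k-\hat z_k\|\le q\delta_k$ for all $k$. For every online method and each one of the following statements, there are a linear isometry $U:V\to\mathcal H$ and an admissible sequence with path $z_k=U\hat z_k$ for which that statement holds:*

(i) *$\operatorname{dist}(0,(\mathcal F_k+\mathcal G_k)x_k)\ge2mq\delta_k$ whenever $\hat z_k\notin V_\infty$;*

(ii) *$\|\xi-z\|_{\rm av}\ge\inf_k\operatorname{dist}(\hat z_k,V_{k-1})$;*

(iii) *$\|x-z\|_{\rm av}\ge\inf_k\operatorname{dist}(\hat z_k,V_k)$.*

*Proof.* Fix a linear isometry $\mathrm i$ of $\mathcal H$ with $\mathrm i^2=-I$, and use it to multiply vectors by complex scalars. Take $\mathcal F_k=L\mathrm i$ for all $k$. This operator is skew, hence monotone. Write $\mathcal H=\mathcal H_0\oplus\mathcal H_1\oplus\mathcal H_2$ with infinite-dimensional orthogonal summands.

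*The answers.* We construct the resolvent answers together with an isometry $U_0:V_\infty\to\mathcal H_0$. Suppose that the first $k-1$ answers and $U_0|_{V_{k-1}}$ are fixed. Then $\xi_k$, $\lambda_k$ and $\eta_k$ are determined. Put
$$\chi=\lambda_k^{-1}-L\mathrm i,\qquad u_k=(\lambda_k\chi)^{-1}\eta_k.$$
If $\delta_k>0$, map a unit vector of $V_k\ominus V_{k-1}$ to a unit vector of $\mathcal H_0$ that is orthogonal to
$$U_0V_{k-1},\quad u_k,\quad \xi_1,\dots,\xi_k,\quad x_1,\dots,x_{k-1}.$$
In all cases, $c_k=U_0\hat c_k$ satisfies $\|c_k-u_k\|\ge\delta_k$. Answer the query by
$$w_k=u_k-\frac{2m}{\chi+2m}(u_k-c_k),$$
and put $a_k=\chi(u_k-w_k)$. Direct substitution gives
$$c_k=w_k-\frac{a_k}{2m},\qquad a_k=\frac{\eta_k-w_k}{\lambda_k}+\mathcal F_kw_k. \tag{2.5}$$
From $2mq=L(1-q^2)$ we get $|\chi|^2-q^2|\chi+2m|^2=(1-q^2)(\lambda_k^{-1}-qL)^2\ge0$. Hence
$$\|a_k\|\ge2mq\|u_k-c_k\|\ge2mq\delta_k. \tag{2.6}$$
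This completes the induction, and $U_0$ extends to $V_\infty$ by continuity.

*The operators.* Choose linear isometries $U_j:V_\infty^\perp\to\mathcal H_j$ for $j=1,2$. For $t\in\mathbb T$, put
$$U^t=U_0\oplus(\cos t\,U_1+\sin t\,U_2),\qquad z_k^t=U^t\hat z_k.$$
Fix $t$ and write $z_k=z_k^t$ and $d=w_k-z_k$. By hypothesis and (2.6), $\|c_k-z_k\|\le\|a_k\|/(2m)$. Thus (2.3) and (2.5) give $\langle a_k,d\rangle\ge m\|d\|^2$.

If $d=0$, let $\mathcal G_k$ be the normal cone operator of $\{z_k\}$. Otherwise define
$$Bx=\frac{\langle a_k,d\rangle x+\langle d,x\rangle a_k-\langle a_k,x\rangle d}{\|d\|^2}.$$
Then $Bd=a_k$, and $B$ is $m$-strongly monotone. Let $K$ be any bounded skew operator with $Kd=0$, and put
$$\mathcal G_kx=(B+K)(x-z_k)-\mathcal F_kx.$$
This operator is continuous and $m$-strongly monotone, hence maximal monotone. In both cases $z_k$ solves (1.1), and $\mathcal J^{\mathcal G_k}_{\lambda_k}(\eta_k)=w_k$ by (2.5). For every $t$, we therefore have an admissible sequence on which the method receives exactly the answers constructed above.

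*Statement (i).* If $\hat z_k\notin V_\infty$, then $t\mapsto z_k^t$ parametrizes a circle. It meets the affine hull of $\{w_k,x_k\}$ at most twice. Choose $t$ outside the resulting countable exceptional set, and consider such an index $k$. Then $d\ne0$.

If $x_k=w_k$, the residual at $x_k$ is $\|a_k\|$. Otherwise $x_k-z_k$ is not a multiple of $d$, so we can choose $K$ with $K(x_k-z_k)\ne0$. Scaling $K$ makes the residual at least $\|a_k\|$. Now apply (2.6).

*Statements (ii) and (iii).* By construction, $\xi_k\perp U_0(V_\infty\ominus V_{k-1})$. Decompose $\hat z_k$ along $V_{k-1}$, $V_\infty\ominus V_{k-1}$ and $V_\infty^\perp$. The parallelogram identity gives
$$\tfrac12\big(\|\xi_k-z_k^0\|^2+\|\xi_k-z_k^\pi\|^2\big)\ge\operatorname{dist}(\hat z_k,V_{k-1})^2.$$
Averaging over $k$ shows that (ii) holds for $t=0$ or for $t=\pi$. The same argument with $x_k\perp U_0(V_\infty\ominus V_k)$ proves (iii). □

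We can now prove the main result.

**Theorem 2.4.** *The following statements hold.*

(i) *For every admissible sequence with bounded path, Algorithm 2.2 satisfies*
$$2m\|c-z\|_{\rm av}\le\|a\|_{\rm av}\le2m\sup_{\varrho\in\operatorname{Spec}(z)}r(\varrho).$$

(ii) *Let $\dim\mathcal H=\infty$, let $\varrho$ be a finite nonnegative even measure, and let $0<\alpha<1$. For every online method, even one designed for $\varrho$, there is an admissible sequence whose path is stationary with spectrum $\varrho$ and for which*
$$\operatorname{dist}\big(0,(\mathcal F_k+\mathcal G_k)x_k\big)\ge2m\alpha\,r(\varrho)\qquad\text{for every }k\ge1.$$

*Proof.* (i) Put $Z=\sup_k\|z_k\|$. By (2.2) and the triangle inequality,
$$\|c_k-u_k\|\le\kappa\|u_k-z_k\|. \tag{2.7}$$
Since $\|u_k\|\le b_k$, we obtain successively
$$\|c_k\|=O(b_k),\qquad\|v_{k+1}\|=O(b_k^{5/2}),\qquad\|\nabla\ell_k(\theta^k)\|=O(b_k^4).$$
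If $u_{k+1}\ne v_{k+1}$, then $u_{k+1}=0$ and $\|v_{k+1}\|>b_k$, while $\|c_{k+1}\|\le\kappa Z$ by (2.7). As soon as $b_k\ge2\kappa Z$, we therefore have, in either case of Step 3,
$$\|c_{k+1}-u_{k+1}\|^2\le\|c_{k+1}-v_{k+1}\|^2=2\ell_k(\theta^k). \tag{2.8}$$

Let $S$ be a real polynomial with $S(0)=1$ and $S(1)=0$. Write it as $S(\zeta)=(1-\zeta)(1-\sum_{s\ge1}\theta_s\zeta^s)$. For large $k$ we have $\theta\in\Theta_k$ and $2\ell_k(\theta)=\|(Sc)_{k+1}\|^2$. Convexity of $\ell_k$ and nonexpansiveness of the projection give
$$\ell_k(\theta^k)-\ell_k(\theta)\le\frac{\sqrt k}2\big(\|\theta^k-\theta\|^2-\|\theta^{k+1}-\theta\|^2\big)+\frac{\|\nabla\ell_k(\theta^k)\|^2}{2\sqrt k}.$$
By summation by parts, the sum of the right-hand sides up to $N$ is at most $O(\sqrt N\,b_N^8)=o(N)$. With (2.8), this proves
$$\|c-u\|_N^2\le\|Sc\|_N^2+o(1)\qquad\text{for every such }S. \tag{2.9}$$

We next show that $t=q\|c-u\|_{\rm av}$ is finite. The polynomials $(1-\zeta)\sum_{s=0}^nq^{2s}\zeta^s$ converge uniformly on $\mathbb T$ to $(1-\zeta)/(1-q^2\zeta)$, whose supremum norm is $2/(1+q^2)<1/q$. Choose one of them, $S_0$, with $q\|S_0\|_\infty<1$. By (2.2) and (2.9),
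$$\|c-u\|_N\le\|S_0\|_\infty\big(Z+q\|c-u\|_N\big)+o(1).$$
Hence $t<\infty$.

Apply Lemma 1.3 to $z$ and $c-z$, along integers $N$ with $q\|c-u\|_N\to t$. We obtain a matrix measure $\Gamma$ with $\varrho=\Gamma_{11}\in\operatorname{Spec}(z)$ and, by (2.2), $\Gamma_{22}(\mathbb T)\le t^2$. The measure
$$\varrho_c=\Gamma_{11}+2\operatorname{Re}\Gamma_{12}+\Gamma_{22}$$
is a spectrum of $c$. Let $f$, $g$ and $\psi^2$, with $\psi\ge0$, be the densities of the absolutely continuous parts of $\varrho$, $\Gamma_{22}$ and $\varrho_c$. The density matrix of the absolutely continuous part of $\Gamma$ is positive semidefinite almost everywhere. Hence $|\psi-\sqrt f|\le\sqrt g$, and so $\|\psi-\sqrt f\|_2\le t$.

On the other hand, (2.9) gives $t^2\le q^2\int|S|^2d\varrho_c$ for every $S$ as above. By Lemma 1.1, $t\le q\operatorname{gm}(\psi)$. Thus $\psi$ is feasible in (2.4), and $t\le r(\varrho)$. The assertion follows from (2.2).

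(ii) Write $\varrho=f\sigma+\varrho_{\rm s}$ with $\varrho_{\rm s}$ singular. We may assume $f\neq0$, since otherwise the claimed bound is zero. Put $\psi=(1-\alpha)\sqrt f+\alpha\psi_*$. By Lemma 2.2, and since $\psi>\alpha\psi_*$ on a set of positive measure,
$$\|\psi-\sqrt f\|_2=\alpha r(\varrho)<q\operatorname{gm}(\psi). \tag{2.10}$$
In $W=L^2(\sigma;\mathbb C)\oplus L^2(\varrho_{\rm s};\mathbb C)$, regarded as a real Hilbert space, put
$$z_k'=e^{-ik\omega}(\sqrt f,1),\qquad c_k'=e^{-ik\omega}(\psi,1).$$
For small $\epsilon>0$, define in $V=W\oplus W$
$$\hat z_k=\big(\sqrt{1-\epsilon^2}\,z_k',\ \epsilon z_k'\big),\qquad\hat c_k=(c_k',0).$$
The sequence $\hat z$ is stationary with spectrum $\varrho$, and $\hat z_k\notin V_\infty$ for all $k$. By (1.6), $\delta_k\ge\operatorname{gm}(\psi)$. The number $\|\hat c_k-\hat z_k\|$ is independent of $k$ and tends to $\alpha r(\varrho)$ as $\epsilon\to0$. By (2.10), Lemma 2.3(i) applies for small $\epsilon$ and gives the result. □

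In particular, for bounded paths with spectrum $\varrho$ in infinite dimension, a vanishing mean square residual can be guaranteed if and only if $\varrho$ is singular. For example, Algorithm 2.2 achieves $\|a\|_{\rm av}=0$ on every finite sum of sinusoids, without knowing their number or frequencies.

We next measure the distance from the forecast to the solution. For this criterion too, no online method improves on multi-inertial extrapolation.

**Theorem 2.5.** *Let $\dim\mathcal H=\infty$, and let $\mathcal K$ be a nonempty, convex, weak\* compact set of finite nonnegative even measures. Let $\mathcal C$ be the class of admissible sequences with bounded path such that $\operatorname{Spec}(z-\bar z)\subset\mathcal K$ for some $\bar z\in\mathcal H$. Then*
$$\inf_{\text{online methods}}\ \sup_{\mathcal C}\|\xi-z\|_{\rm av}=\inf_{b,\theta_1,\dots,\theta_b}\ \sup_{\mathcal C}\|u-z\|_{\rm av},$$
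*where $u$ is generated by Algorithm 2.1.*

*Proof.* Denote the left-hand side by $D^*$. Algorithm 2.1 is an online method with forecasts $u_k$. It therefore suffices to find, for each $d>D^*$, coefficients whose worst-case error is at most $d$.

Let $\mathcal M$ be the set of positive semidefinite $2\times2$ matrix measures $\Gamma$ with $\Gamma_{11}\in\mathcal K$ and $\Gamma_{22}(\mathbb T)\le q^2d^2$. It is convex and weak* compact. For a real polynomial $\Pi$, put
$$\mathcal E(\Pi,\Gamma)=\int(\Pi-1,\Pi)\,d\Gamma\,(\Pi-1,\Pi)^*.$$
We claim that
$$\inf_{\Pi\in\mathcal P}\mathcal E(\Pi,\Gamma)<d^2\qquad\text{for every }\Gamma\in\mathcal M. \tag{2.11}$$

Suppose that this fails for some $\Gamma$. Let $\Gamma^\circ$ be its restriction to $\mathbb T\setminus\{0\}$, and put $\alpha_j=\Gamma_{jj}(\{0\})^{1/2}$. If $\Pi(0)=0$, then $\Pi+(1-\Pi(1))A_n\in\mathcal P$, with $A_n$ as in (1.5). Letting $n\to\infty$ gives
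$$\mathcal E(\Pi,\Gamma^\circ)+\alpha_2^2\ge d^2\qquad\text{whenever }\Pi(0)=0. \tag{2.12}$$
Let $L^2(\Gamma^\circ)$ be the space of row-vector functions with squared norm $\int v\,d\Gamma^\circ v^*$, regarded as a real Hilbert space. In $V=L^2(\Gamma^\circ)\oplus\mathbb R^2$, put
$$\hat z_k=\big(e^{-ik\omega}(1,0),\alpha_1,\alpha_2\big),\qquad\hat y_k=\big(e^{-ik\omega}(1,1),\alpha_1,0\big).$$
The sequence $\hat z_k-(0,0,\alpha_2)$ is stationary with spectrum $\Gamma_{11}$, and $\|\hat y_k-\hat z_k\|\le qd$. With $V_k=\operatorname{span}\{\hat y_1,\dots,\hat y_k\}$, inequality (2.12) gives $\operatorname{dist}(\hat z_k,V_{k-1})\ge d$.

Let $\hat u_k$ be the projection of $\hat y_k$ onto $V_{k-1}$, and put $\hat c_k=\hat u_k+\beta(\hat y_k-\hat u_k)$. The vectors $\hat c_k$ generate the same spaces $V_k$, and $\delta_k=\|\hat c_k-\hat u_k\|$. Since $\|\hat y_k-\hat z_k\|\le q\|\hat u_k-\hat z_k\|$, identity (2.1) gives $\|\hat c_k-\hat z_k\|\le q\delta_k$. Lemma 2.3(ii) now yields $D^*\ge d$, a contradiction. This proves (2.11).

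By Lemma 1.2, there is $\Pi\in\mathcal P$ such that
$$\mathcal E(\Pi,\Gamma)<d^2\qquad\text{for all }\Gamma\in\mathcal M. \tag{2.13}$$
Taking $\Gamma$ diagonal, with $\Gamma_{22}$ a point mass of size $q^2d^2$, shows that $q\|\Pi\|_\infty<1$.

Run Algorithm 2.1 with this $\Pi$ on a member of $\mathcal C$. Apart from finitely many terms,
$$u-z=(\Pi-1)(z-\bar z)+\Pi(y-z).$$
By Lemma 2.1, $\|u-z\|_N\le O(1)+q\|\Pi\|_\infty\|u-z\|_N$. Hence $t=\|u-z\|_{\rm av}$ is finite. Lemma 1.3, applied to $z-\bar z$ and $y-z$, provides $\Gamma$ with
$$\Gamma_{11}\in\mathcal K,\qquad\Gamma_{22}(\mathbb T)\le q^2t^2,\qquad t^2\le\mathcal E(\Pi,\Gamma).$$
If $t\ge d$, the measure
$$\frac{d^2}{t^2}\Gamma+\Big(1-\frac{d^2}{t^2}\Big)\operatorname{diag}(\Gamma_{11},0)$$
belongs to $\mathcal M$ and violates (2.13). Therefore $t<d$. □

**Remark 2.6.** The bound on $\|c-z\|_{\rm av}$ in Theorem 2.4(i) uses only $\|y_k-z_k\|\le q\|u_k-z_k\|$ and (2.1). The same is true of Theorem 3.2(i) below. These bounds therefore apply to any iteration that reduces the distance to the current solution by a known factor $q<1$.

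## 3. Band-limited and smooth motion

We now apply the results to specific classes of paths. One source of admissible sequences is the deblurring of a video, where frame $k$ is restored by solving
$$\min_x\ \tfrac12\|K_kx-d_k\|^2+\rho\|x\|_1+\tfrac m2\|x\|^2,\qquad\|K_k\|^2\le L.$$
Our upper bounds apply whenever the restored frames form a path of the stated kind. The lower bounds concern the full class (1.1).

**Theorem 3.1.** *Let $E\subset\mathbb T$ be closed and symmetric with $\sigma(E)=\varepsilon\in(0,1)$, and let $M>0$. Consider the admissible sequences with bounded path whose spectra are supported in $E$ and have mass at most $M^2$. Let $t>1$ solve $1-\varepsilon+\varepsilon t^{-2}=q^2t^{2\varepsilon}$, and put*
$$R=\frac{Mq\,t^\varepsilon}{\sqrt\varepsilon\,(t-t^{-1})}.$$

(i) *Algorithm 2.2 satisfies $\|a\|_{\rm av}\le2mR$ and $\|c-z\|_{\rm av}\le R$ on this class. For fixed $q$,*
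$$R\sim M\sqrt{e/\varepsilon}\;q^{1/\varepsilon}\qquad(\varepsilon\to0).$$

(ii) *If $\dim\mathcal H=\infty$, no online method guarantees a root mean square residual smaller than $2mR$. Moreover, for every online method there is a sequence in the class, with stationary path, such that*
$$\|x-z\|_{\rm av}\ge M\sqrt{(1-q^2)/\varepsilon}\;q^{1/\varepsilon}.$$

*Proof.* We first maximize $r(\varrho)$ over the allowed spectra. In (2.4), replace each of $\psi$ and $\sqrt f$ by its root mean square value on $E$, and likewise on the complement of $E$. By Jensen's inequality, $\operatorname{gm}(\psi)$ does not decrease. By the reverse triangle inequality, $\|\psi-\sqrt f\|_2$ does not increase. Since $r$ is homogeneous of degree one in $\sqrt f$, its maximum is attained at $f=M^2\varepsilon^{-1}\mathbf 1_E$.

For this density, $e^{\varphi_\tau}$ equals a constant $t$ on $E$ and $1$ elsewhere, and $M/\sqrt\varepsilon=\tau(t-t^{-1})$. Thus (1.4) gives the stated equation for $t$ and the value $R$. Theorem 2.4 now proves the bounds in (i) and the first assertion of (ii).

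As $\varepsilon\to0$, the inequality $t^{2\varepsilon}\ge(1-\varepsilon)/q^2$ forces $t\to\infty$. Consequently $qt^\varepsilon\to1$ and
$$t=q^{-1/\varepsilon}\big(1-\varepsilon(1-t^{-2})\big)^{1/(2\varepsilon)}\sim e^{-1/2}q^{-1/\varepsilon}.$$
This gives the asymptotic formula.

For the last assertion, keep the same $f$ and define $\nu>0$ by
$$\nu^2=\frac{M^2}{\varepsilon(q^{-2/\varepsilon}-1)}.$$
Let $\hat z$ be stationary with spectrum $f\sigma$. Let $(\hat n_k)$ be mutually orthogonal vectors of norm $\nu$, orthogonal to every $\hat z_j$. Then $\hat c=\hat z+\hat n$ is stationary with density $f+\nu^2$, and $\operatorname{gm}(f+\nu^2)=\nu^2/q^2$. By (1.6), $q\delta_k\ge\nu$, so Lemma 2.3 applies.

Since $\hat n_k\perp V_{k-1}$ and $\langle\hat n_k,\hat c_k\rangle=\nu^2$,
$$\operatorname{dist}(\hat z_k,V_k)^2=\operatorname{dist}(\hat n_k,V_k)^2=\nu^2-\frac{\nu^4}{\delta_k^2}\ge(1-q^2)\nu^2\ge M^2\,\frac{1-q^2}{\varepsilon}\,q^{2/\varepsilon}.$$
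Lemma 2.3(iii) completes the proof. □

Motion with angular frequencies at most $\Omega$, sampled with period $h<\pi/\Omega$, corresponds to $E=[-\Omega h,\Omega h]$. For fixed $M$, $\Omega$ and $q$, the optimal root mean square error therefore has order
$$h^{-1/2}q^{\pi/(\Omega h)}.$$

The next result gives explicit coefficients and controls the error without averaging in time. The path need not be bounded. We write $\Delta^pz=(1-\zeta)^pz$ for its $p$-th backward difference.

**Theorem 3.2.** *Let $p\ge1$ be an integer and $D>0$. Consider the admissible sequences with $\|(\Delta^pz)_k\|\le D$ for all $k>p$.*

(i) *Put $n=\lceil10\kappa\rceil$, $t_j=1+nj^2$ for $0\le j<p$, and*
$$\Pi(\zeta)=\sum_{j=0}^{p-1}\alpha_j\zeta^{t_j},\qquad\alpha_j=\prod_{i\ne j}\frac{t_i}{t_i-t_j}.$$
*Algorithm 2.1 with this $\Pi$, which has $b=n(p-1)^2$, satisfies*
$$\limsup_{k\to\infty}\|y_k-z_k\|\le(p-1)!\;q\,(11\kappa)^pD.$$

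(ii) *If $\dim\mathcal H=\infty$, then for every online method there is such a sequence with*
$$\limsup_{k\to\infty}\|x_k-z_k\|\ge e^{-1}q\,(\kappa/\pi)^pD.$$

*Proof.* (i) The $\alpha_j$ are the Lagrange weights for evaluation at $0$ from the nodes $t_j$. Hence
$$\sum_j\alpha_j=1,\qquad\sum_j\alpha_jt_j^l=0\quad(1\le l<p),\qquad\sum_j\alpha_jt_j^p=(-1)^{p-1}\prod_jt_j.$$
Expanding $1-\Pi(e^{-s})$ at $s=0$ shows that $1-\Pi=(1-\zeta)^pW$, where $W$ is a polynomial with $W(0)=1$ and $W(1)=\prod_jt_j/p!$.

As in the proof of Descartes' rule of signs, multiplication by $1-\zeta$ adds at least one sign change to the coefficients of a nonzero polynomial. Since $1-\Pi$ has only $p+1$ nonzero terms, $W$ has no sign change. Its coefficients are therefore nonnegative, and
$$\|((1-\Pi)z)_k\|\le W(1)D\qquad(k>b+1).$$

We have $\alpha_0=\prod_{i=1}^{p-1}\big(1+1/(ni^2)\big)\le e^{\pi^2/(6n)}\le2$. For $1\le j<p$,
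$$|\alpha_j|\le\frac{\alpha_0}{nj^2}\prod_{\substack{1\le i<p\\i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{\alpha_0}{nj^2}\cdot\frac{2((p-1)!)^2}{(p-1-j)!\,(p-1+j)!}\le\frac{2\alpha_0}{nj^2}.$$
It follows that
$$\sum_j|\alpha_j|\le e^{\pi^2/(2n)}\le e^{(1-q)/2}\le q^{-1/2}.$$
Now $u-z=\Pi(y-z)-(1-\Pi)z$. By Lemma 2.1, for $k>b+1$,
$$\|u_k-z_k\|\le\sqrt q\max_{1\le j\le b+1}\|u_{k-j}-z_{k-j}\|+W(1)D.$$
Thus the errors are bounded, and their upper limit is at most $W(1)D/(1-\sqrt q)\le2\kappa W(1)D$. Finally,
$$W(1)=\frac{\alpha_0n^{p-1}(p-1)!}{p}\le2(11\kappa)^{p-1}(p-1)!.$$
One more application of Lemma 2.1 proves (i).

(ii) Apply Theorem 3.1(ii) with $\varepsilon=1-q$, $E=[-\pi\varepsilon,\pi\varepsilon]$ and $M=(\kappa/\pi)^pD$. The resulting stationary path satisfies $\|(\Delta^pz)_k\|\le(\pi\varepsilon)^pM=D$ for $k>p$. Since $\log(1/q)\le(1-q)/q$,
$$\|x-z\|_{\rm av}\ge Mq^{1/(1-q)}\ge Mq/e.$$
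The upper limit of the errors is at least their root mean square. □

Suppose that $z_k=z(kh)$ for a $C^p$ curve with bounded $p$-th derivative. Then $D=O(h^p)$, so one FBF step per sample gives error $O(h^p)$ for every condition number. For fixed $p$, the factor $q\kappa^p$ is optimal up to a constant.

Finally, we determine exactly how many terms Algorithm 2.1 needs to remove the lag behind a uniformly moving solution.

**Theorem 3.3.** *Let $\dim\mathcal H\ge2$ and $b\ge0$. The following statements are equivalent.*

(i) *There are real $\theta_1,\dots,\theta_b$ for which Algorithm 2.1 satisfies $y_k-z_k\to0$ on every admissible sequence whose path is affine in $k$.*

(ii) *$b>2q/(1-q)$.*

*When these hold, one may take $\theta_1=\dots=\theta_b=1/b$.*

*Proof.* Assume (ii) and take $\theta_s=1/b$. Then $\Pi(\zeta)=(1+1/b)\zeta-\zeta^{b+1}/b$, which reproduces affine paths for $k>b+1$. Hence
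$$\|y_k-z_k\|\le q(1+2/b)\max_{1\le j\le b+1}\|y_{k-j}-z_{k-j}\|.$$
Since $q(1+2/b)<1$, statement (i) follows.

Assume (i). Identify a plane in $\mathcal H$ with $\mathbb C$, and on it take
$$\mathcal F_kx=\pm iL(x-z_k),\qquad\mathcal G_kx=g\cdot(x-z_k),\qquad\operatorname{Re}g\ge m.$$
On the orthogonal complement take $\mathcal F_k=0$ and $\mathcal G_k=mI$. Steps 1 and 2 give
$$y_k-z_k=\gamma(u_k-z_k),\qquad\gamma=\pm iq\Big(1-\frac{1+q^{-2}}{1+\lambda g}\Big).$$
Since $1+\lambda m=(1+q^{-2})/2$, the number $\gamma$ runs through the disc $|\gamma|\le q$ with the point $\pm iq$ removed. Using both signs, we obtain the whole closed disc.

First take $\gamma=q$ and $z_k=k$. Then $y_k-z_k$ and $u_k-z_k$ both tend to zero. For $k>b+1$ we have $u_k-z_k=(\Pi(y-z))_k-\Pi'(1)$, so $\Pi'(1)=0$.

Next take $z_k=1$ and any $|\gamma|\le q$. Then
$$Y(\zeta)=\sum_{k\ge1}y_k\zeta^k=\frac{(1-\gamma)\zeta}{(1-\zeta)(1-\gamma\Pi(\zeta))}.$$
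Since $y_k\to1$, the function $Y$ is holomorphic in the open unit disc. Also $(1-s)Y(s\zeta)\to0$ as $s\uparrow1$ for every unimodular $\zeta\ne1$. Thus $Y$ has no pole in the closed disc other than $1$. As $1-\gamma\Pi$ does not vanish at $0$ or $1$, it has no zero in the closed disc. This holds for all $|\gamma|\le q$, so $q\|\Pi\|_\infty<1$.

By the maximum principle, the polynomial $Q(\zeta)=1-q\Pi(\zeta)/\zeta$ has all its zeros $\zeta_j$ outside the closed unit disc. It has degree at most $b$, with $Q(1)=1-q$ and $Q'(1)=q\neq0$. Therefore
$$\frac q{1-q}=\frac{Q'(1)}{Q(1)}=\sum_j\operatorname{Re}\frac1{1-\zeta_j}<\frac b2.$$
This is (ii). □

One inertial term is thus sufficient only when $L<3m/4$, and an ill-conditioned problem requires about $2L/m$ terms. This count concerns the form of Algorithm 2.1. Schemes that also reuse past gradients, such as [21], are not subject to it.

## 4. Conclusion

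For time-varying strongly monotone inclusions with one resolvent per sample, multi-inertial FBF is minimax optimal among deterministic methods in infinite dimension. The optimal long-run root mean square residual is $2m\,r(\varrho)$, and self-adaptive inertial coefficients attain it for bounded paths without a model of the motion. Constant coefficients approach the optimal forecast error and give every order of accuracy on smooth paths. For the constant-coefficient method, no fixed number of inertial terms suffices to follow uniform motion at all condition numbers.

The algorithms require $m$ and $L$, and our bounds concern long-run behavior rather than the initial transient. The lower bounds allow the operators to change arbitrarily between samples. We do not determine the exact optimum for randomized methods, for several resolvents per sample, or for the subclass of minimization problems.
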